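\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\bk}{\mathbf{k}}

\title{Spectral and norm estimates for the Coco--Russo ghost-point
approximation of Dirichlet problems on curved domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the matrices $A_h$ of the Coco--Russo ghost-point method for the Dirichlet problem on a bounded $C^2$ domain, with a positive Lipschitz scalar diffusion coefficient. The boundary interpolation is bilinear or biquadratic in two dimensions and trilinear in three. For small grid size $h$, and for every position of the grid, we prove that $A_h$ is invertible and that $\|A_h^{-1}\|_p$ has exact order $h^{-1/p}$ for all $p\in[1,\infty]$. For smooth solutions this gives second-order convergence in the maximum norm, which was an open problem on curved domains. We also prove that every eigenvalue of $h^2A_h$ is within $O(h^2)$ of a fixed real interval, and that eigenvalues and singular values follow the spectral symbol with error $O(h^{1/2})$ on Lipschitz test functions.
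\end{abstract}

{\bf Keywords:} ghost-point method, curved boundary, norm of the inverse, spectral symbol, discrete maximum principle.

\section{Introduction}\label{sec:intro}

The Coco--Russo method \cite{CR13} approximates an elliptic problem on a Cartesian grid which does not fit the boundary. Its matrices $A_h$ are not symmetric and do not have the sign pattern of $M$-matrices. Coco, Ekstr\"om, Russo, Serra-Capizzano and Stissi \cite{CERSS} analyzed them for the Laplacian with linear boundary interpolation. They found that $\|A_h^{-1}\|_p$ grows like $h^{-1/p}$ on an interval, and they determined the asymptotic spectral distribution of $\{h^2A_h\}$ on an interval and on a rectangle.

Here we treat the curved domains for which the method was designed. We assume Dirichlet conditions, a $C^2$ boundary, a positive Lipschitz coefficient and $h$ small. The interpolation is bilinear or biquadratic in $2\mathbb D$, and trilinear in $3\mathbb D$. In this setting we prove two-sided estimates of order $h^{-1/p}$ for $\|A_h^{-1}\|_p$ (Theorem~\ref{th:norm}) and second-order convergence for smooth solutions (Corollary~\ref{cor:conv}). We also extend the distribution theorem of \cite{CERSS}, adding a rate of convergence and showing that there are no outliers (Theorem~\ref{th:spec}).

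Subsection~\ref{ssec:method} reviews earlier work and defines the scheme, and Subsection~\ref{ssec:tools} lists the tools. Section~\ref{sec:flat}, which is the core of the argument, deals with a half-space of arbitrary slope. Section~\ref{sec:curved} passes to curved domains and contains the norm estimates and the spectral analysis. Open problems are collected in Section~\ref{sec:final}.

\subsection{Method description and motivation}\label{ssec:method}

The schemes of Shortley and Weller \cite{SW} and of Gibou et al.\ \cite{Gibou} impose the boundary condition along grid lines, and they obey a discrete maximum principle. Convergence on curved domains is also known for other unfitted methods, such as the variational ghost method of Astuto et al.\ \cite{ABRZ} and the compact scheme of Han and Sim \cite{HS}.

In \cite{CR13}, instead, each ghost point carries one unknown, and the boundary condition is interpolated at the closest boundary point. The ghost equations are then coupled to each other, and their diagonal entries can be arbitrarily small. Coco and Russo \cite[Section 1.2]{CR24} and Astuto, Coco and Zerbinati \cite[Section 3.1]{ACZ} report that the available theory, namely the journal version of \cite{CERSS}, is confined to boundaries parallel to the axes. Both papers state that convergence on general domains is open. The recent work \cite{CCCP} selects ghost stencils by conditioning criteria and assesses them numerically.

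We consider the problem
\begin{equation}\label{eq:pde}
-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma=\partial\Omega .
\end{equation}
As in \cite{CERSS}, $s$ denotes the size of the boundary stencil in each direction. Our standing hypothesis is the following.
\begin{description}
\item[(H)] $\Omega\subset\mathbb R^d$ is a bounded domain with $C^2$ boundary, $a:\mathbb R^d\to[a_-,a_+]$ is Lipschitz with $a_->0$, and $(d,s)\in\{(2,2),(2,3),(3,2)\}$.
\end{description}
The grid is any translate of $h\mathbb Z^d$, and $X\sim Y$ means that the nodes $X,Y$ are at distance $h$. The \emph{interior} nodes, those in $\Omega$, form the set $\Omega_h$. The \emph{ghost} nodes, those outside $\Omega$ with an interior neighbor, form the set $\Gamma_h$. Interior and ghost nodes are called \emph{active}. Their total number is $N=|\Omega|h^{-d}(1+O(h))$, and $|\Gamma_h|=O(hN)$. Positive constants $c,C$ and constants in $O(\cdot)$ depend only on $\Omega$ and $a$, and in error estimates also on the exact solution. They never depend on the position of the grid.

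At an interior node we use central differences,
\[
(L_hu)_X=\frac1{h^2}\sum_{Y\sim X}a\Big(\frac{X+Y}2\Big)(u_X-u_Y).
\]
For $G\in\Gamma_h$ let $B=G+\delta\nu$ be the closest point of $\Gamma$, where $\nu$ is the inward unit normal at $B$ and $0\le\delta<h$. Let $\sigma_i=\pm1$ be the sign of $\nu_i$, chosen freely if $\nu_i=0$, and let $\vartheta_i=\delta|\nu_i|/h$. (The parameter $\vartheta$ of \cite{CERSS} corresponds to $1-\vartheta_i$.) Tensor interpolation at $B$ on the upwind stencil has weights
\begin{equation}\label{eq:weights}
w^0_G\big(G+h(\sigma_1m_1,\dots,\sigma_dm_d)\big)=\prod_{i=1}^d\ell_{m_i}(\vartheta_i),\qquad m\in\{0,\dots,s-1\}^d,
\end{equation}
and $w_G^0=0$ at all other nodes. Here
\[
(\ell_0,\ell_1)(x)=(1-x,\ x)\quad(s=2),\qquad
(\ell_0,\ell_1,\ell_2)(x)=\Big(\tfrac{(1-x)(2-x)}2,\ x(2-x),\ -\tfrac{x(1-x)}2\Big)\quad(s=3).
\]
As a function of the offset from $G$, the weights depend continuously on the vector $(B-G)/h$.

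A stencil may occasionally contain an inactive node, and in practice $B$ is only computed approximately. We allow for both.

\begin{definition}
Boundary rows $(W_hu)_G=\sum_Xw_G(X)u_X$ are \emph{$\varepsilon$-admissible} if each $w_G$ is real, is supported on the active nodes within distance $3h$ of $G$, and satisfies
\[
\sum_Xw_G(X)=1,\qquad \sum_X|w_G(X)-w_G^0(X)|\le\varepsilon .
\]
The \emph{standard rows} are obtained from \eqref{eq:weights} by moving the weight of any inactive node to $G$.
\end{definition}

On a stencil made of active nodes, the standard row is exactly the Coco--Russo row. The discrete problem is
\begin{equation}\label{eq:system}
A_hu_h=\begin{bmatrix}L_h\\ W_h\end{bmatrix}u_h=\begin{bmatrix}f_h\\ g_h\end{bmatrix},\qquad A_h\in\mathbb R^{N\times N},
\end{equation}
with $(f_h)_X=f(X)$ and $(g_h)_G=g(B)$.

\begin{lemma}\label{lem:standard}
The standard rows are $O(h)$-admissible, and $(W_hu)_G=u(B)+O(h^s)$ for $u\in C^s(\mathbb R^d)$.
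\end{lemma}

\begin{proof}
The interpolation error is $O(h^s)$, and moving a weight $w$ changes $(W_hu)_G$ by $O(h|w|)$. So it suffices to show that an inactive node has weight $O(h)$, and weight $O(h^2)$ if $d=2$.

Reflect the axes so that all $\sigma_i=1$. The signed distance $\varphi$ from $\Gamma$, positive in $\Omega$, satisfies $\varphi(G+hY)=-\delta+h\,\nu\cdot Y+O(h^2)$ for bounded $Y$. Let $G+he$ be an interior neighbor of $G$. If $G+hm$ is inactive, then $\varphi(G+hm+he)\le0<\varphi(G+he)$. Therefore
\[
\nu\cdot m=O(h),\qquad \delta=h\,\nu\cdot e+O(h^2).
\]
Choose $j$ with $m_j\ge1$. Then $\nu_j=O(h)$ and $\ell_{m_j}(\vartheta_j)=O(\vartheta_j)=O(h)$. If $d=2$ and $k$ is the other index, then $\nu_k=1-O(h^2)$ and $m_k=0$. When $e=e_k$ we get $\vartheta_k=1-O(h)$, so $\ell_0(\vartheta_k)=O(h)$. Otherwise $\delta=O(h^2)$, so $\vartheta_j=O(h^2)$. In both cases the weight is $O(h^2)$.
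\end{proof}

\subsection{Matrix inequalities and related tools}\label{ssec:tools}

We write $\|\cdot\|_p$ for the unweighted vector $p$-norm and for the induced matrix norm. The Frobenius norm is $\|\cdot\|_F$. The trace norm $\|\cdot\|_{\rm tr}$ is at most the sum of the moduli of the entries. We use the following known facts.

\begin{description}
\item[T1.] For a finite set $S$ of nodes, let $L_S$ be the matrix of $L_h$ on $S$ with zero values outside $S$. It is a symmetric positive definite $M$-matrix, so its Green matrix $K_S=L_S^{-1}$ is symmetric with nonnegative entries. Moreover, if $w\ge0$ and $(L_hw)_X\ge0$, then $w_X\ge\frac{a_-}{2da_+}w_Y$ for all $Y\sim X$.
\item[T2.] A nonnegative function on $\mathbb Z^d$ which equals the mean of its $2d$ neighbors at every node is constant. This follows from the discrete Harnack inequality \cite[Section 1.7]{Lawler}.
\item[T3.] If $H$ is Hermitian and $A$ is any matrix of the same size, their eigenvalues can be ordered so that $\sum_j|\lambda_j(A)-\lambda_j(H)|^2\le2\|A-H\|_F^2$ (Kahan \cite{Kahan}).
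\item[T4.] The decreasingly ordered singular values satisfy $\sum_j|\sigma_j(A)-\sigma_j(A')|\le\|A-A'\|_{\rm tr}$ (Mirsky \cite{Mirsky}).
\item[T5.] Let $f_d(\theta)=\sum_{i=1}^d(2-2\cos\theta_i)$. The $d$-level Toeplitz matrix $T_{\mathbf m}(f_d)$, $\mathbf m=(m,\dots,m)$, is the unscaled Dirichlet Laplacian on a cube of $m^d$ nodes. Its eigenvalues are $f_d(\pi\bk/(m+1))$, $\bk\in\{1,\dots,m\}^d$.
\end{description}

Two ideas in the proofs are classical. Boundary rows which are not of positive type can be handled by bounding the values near the boundary strictly by the interior maximum, as done by Bramble and Hubbard \cite{BH}. An a priori estimate can be reduced to a half-space problem by rescaling and compactness, as done for differential equations by Gidas and Spruck \cite{GS}. The new ingredient is the half-space result of the next section.

\section{Problem formulation on a half-space and related estimates}\label{sec:flat}

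In this section $h=1$ and $a=1$. Let $\nu$ be a unit vector, let $\psi(X)=\nu\cdot X+\psi_0$ on $\mathbb Z^d$, and let $I$ be any set with
\[
\{\psi>0\}\subset I\subset\bar I:=\{\psi\ge0\}.
\]
Nodes with $\psi=0$ may be classified arbitrarily; this freedom is needed for limits of curved domains. Let $\mathcal G$ be the set of nodes outside $I$ with a neighbor in $I$. After reflecting the axes we have $\nu_i\ge0$ for all $i$. A \emph{flat solution} is a real function $u$ on $I\cup\mathcal G$ such that
\begin{align}
2d\,u_X&=\sum_{Y\sim X}u_Y &&(X\in I),\label{eq:F1}\\
\sum_{m\in\{0,\dots,s-1\}^d}\ \prod_i\ell_{m_i}(\vartheta_i)\,u_{G+m}&=0,\qquad \vartheta_i=-\psi(G)\nu_i &&(G\in\mathcal G).\label{eq:F2}
\end{align}
Terms of weight zero are omitted. The remaining nodes lie in $I\cup\mathcal G$. Indeed, a nonzero weight with $m\ne0$ forces $\nu\cdot m>0$, so $G+e\in I$ implies $G+m+e\in I$. Note also that a node of $\bar I\setminus I$ is a ghost node with $\vartheta=0$, so $u$ vanishes there.

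\begin{proposition}\label{prop:flat}
Let $(d,s)$ be as in {\rm(H)} and let $u$ be a flat solution.
\begin{enumerate}
\item[(a)] If $u=0$ on $I$, then $u=0$ on $\mathcal G$.
\item[(b)] If $\sup_I|u|$ is attained at a node of $I$ having a neighbor in $\mathcal G$, then $u=0$ on $I$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of (a)]
Ghost nodes satisfy $-\max_i\nu_i\le\psi(G)\le0$. If $\nu$ is not a coordinate vector, then all $\vartheta_i<1$, and $G$ has nonzero weight in its own equation. At the other nodes of that equation, $\psi$ is larger by at least $\min\{\nu_i:\nu_i>0\}$. The claim follows by induction on decreasing levels of $\psi$. (This acyclic structure is used for computational purposes in \cite{RJAR}.)

If $\nu=e_i$, then \eqref{eq:F2} reads $\ell_0(\vartheta_i)u_G=0$, which suffices unless $\vartheta_i=1$. In that case $G+e_i\in I$, and all its neighbors except $G$ lie in $\bar I$. So \eqref{eq:F1} gives $u_G=0$.
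\end{proof}

The proof of (b) occupies the rest of the section.

\subsection{Reduction to a local inequality}

Suppose that (b) fails. After scaling, $|u|\le1$ on $\bar I$ and $u_P=1$ at a node $P\in I$ with a ghost neighbor. Put $v=1-u$. Then
\begin{equation}\label{eq:v}
0\le v\le2\ \text{ on }\bar I,\qquad v_P=0,\qquad \sum_{Y\sim P}v_Y=0 .
\end{equation}
The function $v$ satisfies \eqref{eq:F1}, and it satisfies \eqref{eq:F2} with right-hand side $1$.

If all neighbors of $P$ were in $\bar I$, its ghost neighbor would have $v=1$, contradicting \eqref{eq:v}. So some neighbors lie outside $\bar I$, and they have the form $P-e_i$. We shall prove that each of them satisfies
\begin{equation}\label{eq:key}
v_{P-e_i}+\frac1{d-1}\sum_{j\ne i}v_{P+e_j}>0 .
\end{equation}
When these inequalities are added, each nonnegative number $v_{P+e_j}$ has total coefficient at most one. Hence $\sum_{Y\sim P}v_Y>0$, which contradicts \eqref{eq:v} and proves (b).

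To prove \eqref{eq:key}, permute and translate the coordinates so that $i=1$, $P=e_1$, and the ghost node is $G=0$. We have $\nu_1>0$, but $\nu_1$ need not be the largest component. Set
\[
\tau_j=\frac{\nu_j}{\nu_1},\qquad t=-\frac{\psi(G)}{\nu_1}\in(0,1],\qquad Q=1+\tau_2^2+\tau_3^2,
\]
with $\tau_3=0$ if $d=2$. The interpolation parameters of $G$ are $x=t/Q$, $y=\tau_2x$, $z=\tau_3x$. Since $x^2+y^2+z^2=tx$, we have
\begin{equation}\label{eq:ball}
y^2+z^2\le x(1-x)\le\tfrac14 .
\end{equation}

If $\tau_2=\tau_3=0$, the equation at $G$ is $\ell_0(x)v_G+\ell_2(x)v_{2e_1}=1$, with $\ell_2=0$ for $s=2$. As $\ell_0(x)\ge0\ge\ell_2(x)$, we get $v_G>0$, and \eqref{eq:key} holds. From now on $(\tau_2,\tau_3)\ne0$, so $0<x<1$.

We work along the grid lines parallel to $e_1$. Index them by $\bk=(k_2,\dots,k_d)$ with integers $k_j\ge0$, where $k_j=0$ whenever $\tau_j=0$. Let $U_\bk$ be the polynomial of degree at most $s-1$ with $U_\bk(i)=u_{(i,\bk)}$ for $0\le i<s$, and let $V_\bk=1-U_\bk$. Define
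\[
t_\bk=t-k_2\tau_2-k_3\tau_3,\qquad x_\bk=\max(t_\bk,0)/Q,\qquad y_\bk=\tau_2x_\bk,\qquad z_\bk=\tau_3x_\bk .
\]
The nodes $(1,\bk)$ and $(2,\bk)$ belong to $I$. If $t_\bk\le0$, then $(0,\bk)\in\bar I$. For the finitely many $\bk$ with $t_\bk>0$, the node $(0,\bk)$ is a ghost node with parameters $x_\bk,y_\bk,z_\bk$. From $t\le1$ we obtain
\begin{equation}\label{eq:shift}
x_\bk\le\max(0,\ x-k_2y-k_3z).
\end{equation}
The ghost values themselves may exceed $1$ in modulus. However, for both stencils we shall show that
\begin{equation}\label{eq:lines}
|U_\bk|\le1\ \text{ on }[x_\bk,1]\qquad\text{for all }\bk\ne0 .
\end{equation}

\subsection{Estimating the ghost values for $s=2$ in $2\mathbb D$ and $3\mathbb D$}

We use three-dimensional notation. The case $d=2$ is obtained by setting $z=0$ and $v_{101}=0$.

We prove \eqref{eq:lines} by induction on increasing $t_\bk$. Since $U_\bk$ is affine and $|U_\bk(1)|\le1$, it suffices to bound $U_\bk(x_\bk)$. This is immediate if $t_\bk\le0$. If $t_\bk>0$, then \eqref{eq:F2} at $(0,\bk)$ and the induction hypothesis give
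\[
(1-y_\bk)(1-z_\bk)\,|U_\bk(x_\bk)|\le1-(1-y_\bk)(1-z_\bk).
\]
By symmetry assume $k_2\ge1$, so that $0<t_\bk\le1-\tau_2$. Then $y_\bk\le\tau_2(1-\tau_2)$ and $z_\bk\le t_\bk/2\le(1-\tau_2)/2$. Consequently
\[
(1-y_\bk)(1-z_\bk)\ge(1-\tau_2+\tau_2^2)\frac{1+\tau_2}2=\frac{1+\tau_2^3}2\ge\frac12,
\]
and \eqref{eq:lines} follows.

Now put
\[
q=(1-y)(1-z),\qquad \omega=(1-x)q,\qquad r=\sqrt{y^2+z^2},\qquad \gamma=\max(0,1-2x).
\]
Since $v_P=0$, the equation at $G$ is
\begin{equation}\label{eq:G2}
\omega v_G+y(1-z)V_{10}(x)+z(1-y)V_{01}(x)+yzV_{11}(x)=1 .
\end{equation}
If $y>0$, write $x$ as a convex combination of $x_{10}$ and $1$. By \eqref{eq:shift}, the coefficient of $1$ is at least $\min(x,y)$. This is at least $(1-\gamma)y$, because $y\le1/2$. Thus \eqref{eq:lines} gives
\[
V_{10}(x)\le2-(1-\gamma)y\,(2-v_{110}).
\]
The symmetric bound holds for $V_{01}(x)$, and $V_{11}(x)\le2$, whenever these terms occur.

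Suppose that \eqref{eq:key} fails, so that $v_G\le-\frac12(v_{110}+v_{101})$. We insert these bounds in \eqref{eq:G2} and use $1-y,1-z\ge1/2$. The result is
\[
1-2q\ge\tfrac12\big[\omega v_{110}+(1-\gamma)y^2(2-v_{110})\big]+\tfrac12\big[\omega v_{101}+(1-\gamma)z^2(2-v_{101})\big].
\]
The first term is a convex combination of $\omega$ and $(1-\gamma)y^2$, and the second of $\omega$ and $(1-\gamma)z^2$. Hence
\begin{equation}\label{eq:alt}
1-2q\ge\min\big(\omega,\ (1-\gamma)r^2\big).
\end{equation}
On the other hand, $y+z\le\sqrt2\,r<1$ gives
\begin{equation}\label{eq:q}
2q=1-r^2+(1-y-z)^2\ge1-r^2+(1-\sqrt2\,r)^2=(\sqrt2-r)^2 .
\end{equation}
By \eqref{eq:ball} and the Cauchy--Schwarz inequality,
\[
\Big(r+\sqrt{\tfrac2{3-x}}\Big)^2\le(1+x)\Big(1-x+\frac2{3-x}\Big)=2-\frac{(1-x)^3}{3-x}<2 .
\]
With \eqref{eq:q} this yields $(3-x)q>1$, that is, $1-2q<\omega$.

Next, \eqref{eq:ball} implies $r^2\le(1-\gamma^2)/4$. Therefore
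\[
r^2(\sqrt2+\sqrt\gamma)^2\le\tfrac34(1-\gamma^2)(1+\gamma)\le\tfrac34\cdot\tfrac{32}{27}<1 .
\]
So $(1-\sqrt2\,r)^2>\gamma r^2$, and \eqref{eq:q} yields $1-2q<(1-\gamma)r^2$. The two strict inequalities contradict \eqref{eq:alt}. This proves \eqref{eq:key} for $s=2$.

\subsection{Estimating the ghost values for $s=3$ in $2\mathbb D$}

Write $\tau=\tau_2>0$ and $k=k_2$. The weight $\ell_2$ is negative, but the interior equation removes this difficulty. For $k\ge1$, eliminate $u_{1k}$ from $U_k$ by means of \eqref{eq:F1}. For $\zeta\in[0,1]$ and $\hat\zeta=\zeta/(2-\zeta)$ we find
\begin{equation}\label{eq:row}
(1+\hat\zeta)^2\,U_k(\zeta)=u_{0k}+\hat\zeta\,(u_{1,k-1}+u_{1,k+1})+\hat\zeta^2\,u_{2k}.
\end{equation}
The same identity holds for $1\pm U_k$ and $1\pm u$. Set
\[
\xi=\frac x{2-x},\qquad \eta=\frac y{2-y}\le\frac13,\qquad \xi_k=\frac{x_k}{2-x_k}.
\]

\medskip\noindent{\bf Step 1: the lines $k\ge1$.}
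Subtract \eqref{eq:row} at $x_k$ from \eqref{eq:row} at $\zeta\in[x_k,1]$. Since $\hat\zeta\ge\xi_k$, this expresses $U_k(\zeta)$ as a convex combination of $U_k(x_k)$, $u_{1,k\pm1}$ and $u_{2k}$. So, once more, \eqref{eq:lines} reduces to $|U_k(x_k)|\le1$, which is clear if $t_k\le0$.

If $t_k>0$, then \eqref{eq:F2} and descending induction on $k$ give
\[
|U_k(x_k)|=\Big|\frac{2y_k}{1-y_k}U_{k+1}(x_k)-\frac{y_k}{2-y_k}U_{k+2}(x_k)\Big|\le\frac{2y_k}{1-y_k}+\frac{y_k}{2-y_k}.
\]
With $\tau=\tan\phi$ we have
\[
y_k\le\frac{\tau(1-k\tau)}{1+\tau^2}=\frac{\sin2\phi+k\cos2\phi-k}2\le\frac{\sqrt{1+k^2}-k}2 .
\]
Thus $y_1<0.21$, and $y_k<0.12$ for $k\ge2$. For the lines with $t_k>0$ we conclude that
\begin{equation}\label{eq:small}
|U_1(x_1)|\le\tfrac23,\qquad |U_k(x_k)|\le\tfrac38\quad(k\ge2).
\end{equation}
This closes the induction and proves \eqref{eq:lines}.

\medskip\noindent{\bf Step 2: the equation at $G$.}
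Suppose that \eqref{eq:key} fails, so that $v_{00}\le-v_{11}\le0$. Then $V_0(x)=\ell_0(x)v_{00}+\ell_2(x)v_{20}\le0$. By \eqref{eq:lines},
\[
1=\ell_0(y)V_0(x)+\ell_1(y)V_1(x)+\ell_2(y)V_2(x)\le2y(2-y).
\]
Hence $y\ge1-1/\sqrt2$, and \eqref{eq:ball} gives $x<0.91$. In particular
\begin{equation}\label{eq:range}
\tfrac16<\eta\le\tfrac13,\qquad x-2y<\tfrac13 .
\end{equation}

We claim that $v_{02}\ge0$. This is clear if $t_2\le0$. Otherwise $\xi_2<1/5$ by \eqref{eq:shift} and \eqref{eq:range}. Then \eqref{eq:row}, applied to $1+u$, and \eqref{eq:small} give
\[
1+u_{02}\le(1+\xi_2)^2\big(1+U_2(x_2)\big)\le\tfrac{36}{25}\cdot\tfrac{11}8<2,
\]
as claimed.

Let $\Sigma=\xi+\eta$, $\Pi=\xi\eta$ and $\rho=(1-\xi)(1-\eta)=1-\Sigma+\Pi$. We have
\[
(1+\xi)^2(\ell_0,\ell_1,\ell_2)(x)=\big(1-\xi,\ 4\xi,\ -\xi(1-\xi)\big),
\]
and likewise for $y$ and $\eta$. Eliminating $v_{11}$ by \eqref{eq:F1}, the equation at $G$ becomes
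\[
\rho\,(v_{00}-\xi v_{20}-\eta v_{02}+\Pi v_{22})+4\xi v_{10}+4\eta\,(v_{01}+\xi^2v_{21}+\Pi v_{12})=(1+\Sigma+\Pi)^2 .
\]
Since $v_{10}=0$, $v_{20}\ge0$, $v_{02}\ge0$ and $v_{22}\le2$, it follows that
\begin{equation}\label{eq:main}
(1+\Sigma)^2+4\Pi\Sigma-\Pi^2\le\rho\,v_{00}+4\eta\,(v_{01}+\xi^2v_{21}+\Pi v_{12}).
\end{equation}

\medskip\noindent{\bf Step 3: the case $t\le\tau$.}
Here $(0,1)\in\bar I$, so $0\le v_{01}\le2$. Also $x^2+y^2=tx\le y$, whence $x\le1/2$ and $\xi\le1/3$. Therefore
\[
4\eta>\rho/4\ge1/9\ge\max(3\xi^2\eta,\ 3\xi\eta^2).
\]
Using $v_{00}\le-v_{11}=-\frac14(v_{01}+v_{21}+v_{12})$, we bound the right-hand side of \eqref{eq:main} by
\[
(4\eta-\rho/4)v_{01}+\xi^2\eta\,v_{21}+\xi\eta^2v_{12}\le8\eta-\rho/2+2\Pi\Sigma .
\]
As $\rho\ge1-\Sigma$, $2\Pi\Sigma\ge\Pi^2$ and $\Sigma^2\ge\Sigma-\frac14$, we obtain $\frac54+\frac52\Sigma\le8\eta$. Equivalently,
\[
5+10\xi\le22\eta .
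\]
On the other hand, $y\le\sqrt{x(1-x)}\le\frac34x+\frac13(1-x)$, which in terms of $\xi,\eta$ reads
\[
(10+5\xi)\eta\le2+7\xi .
\]
Together these give $50\xi^2-29\xi+6\le0$. This is impossible, since $29^2<1200$.

\medskip\noindent{\bf Step 4: the case $t>\tau$.}
Here $(0,1)$ is a ghost node, and $0<x_1\le x-y$ by \eqref{eq:shift}. Thus
\begin{equation}\label{eq:xi1}
0<\xi_1\le\frac{x-y}{2-x+y}=\frac{\xi-\eta}{1+2\eta+\xi\eta}\le\frac{\xi-\eta}{1+2\eta}.
\end{equation}
From \eqref{eq:row}, applied to $v$, and \eqref{eq:small} we get $v_{01}+\xi_1v_{12}+\xi_1^2v_{21}\le\frac53(1+\xi_1)^2$. Hence
\begin{align*}
v_{01}+\xi^2v_{21}+\Pi v_{12}
&\le\big(v_{01}+\xi_1^2v_{21}+\eta\xi_1v_{12}\big)+2(\xi^2-\xi_1^2)+2\eta(\xi-\xi_1)\\
&\le\tfrac53+\big(\tfrac{10}3-2\eta\big)\xi_1+2\xi\Sigma .
\end{align*}
The function $4\eta(\frac{10}3-2\eta)/(1+2\eta)$ increases on $[0,\frac13]$ up to the value $\frac{32}{15}$. So \eqref{eq:main}, \eqref{eq:xi1} and $v_{00}\le0$ imply
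\begin{equation}\label{eq:last}
1+2\Sigma+(\Sigma^2-4\Pi\Sigma-\Pi^2)\le\tfrac{20}3\eta+\tfrac{32}{15}(\xi-\eta).
\end{equation}

If $x\le4/5$, then $1/\xi\ge3/2$ and $1/\eta\ge3$. If $x>4/5$, then $y<2/5$ by \eqref{eq:ball}, so $1/\eta>4$, while $1/\xi>1$. In both cases $\Sigma\ge\frac92\Pi$, and therefore $\Sigma^2-4\Pi\Sigma-\Pi^2\ge0$. Now \eqref{eq:last} and \eqref{eq:range} give
\[
\tfrac19\le1-\tfrac83\eta\le\tfrac2{15}(\xi-\eta)<\tfrac2{15}\cdot\tfrac56=\tfrac19,
\]
a contradiction. This proves \eqref{eq:key} for $s=3$ and completes the proof of Proposition~\ref{prop:flat}. \qed

\section{Curved domains and related analysis}\label{sec:curved}

We first derive a substitute for the maximum principle and two estimates for comparison functions. We then estimate $A_h^{-1}$, and finally we study the spectrum.

\subsection{A comparison principle}

\begin{proposition}\label{prop:comp}
Under {\rm(H)} there are $R\ge1$ and $h_0,\varepsilon_0\in(0,1]$ with the following property. Let $h\le h_0$ and let the boundary rows be $\varepsilon_0$-admissible. Let $\Phi$ be a positive function on the active nodes with $L_h\Phi\ge0$ on $\Omega_h$ and
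\begin{equation}\label{eq:slow}
\Phi_X\le(1+1/R)\,\Phi_Y\qquad\text{for all active $X,Y$ with }|X-Y|\le Rh .
\end{equation}
If $u$ is real, $L_hu=0$ on $\Omega_h$ and $|W_hu|\le\Phi$ on $\Gamma_h$, then $|u|\le R\,\Phi$ at every active node.
\end{proposition}

\begin{proof}
Otherwise, for each $n$ the statement fails with $R=n$ and $h_0=\varepsilon_0=1/n$. Let $h_n,u_n,\Phi_n$ be a counterexample, and set
\[
m_n=\max_{\Omega_{h_n}\cup\Gamma_{h_n}}|u_n|/\Phi_n>n,\qquad m_n'=\max_{\Omega_{h_n}}|u_n|/\Phi_n .
\]
Along a subsequence, $m_n'/m_n\to M\in[0,1]$.

If $M=0$, then for large $n$ the maximum $m_n$ is attained at a ghost node, which we call $X_n$. If $M>0$, let $X_n$ be an interior node with a ghost neighbor at which $m_n'$ is attained. To see that such a node exists, choose the sign so that $w=m_n'\Phi_n\pm u_n$ vanishes somewhere in $\Omega_{h_n}$. On $\Omega_{h_n}$ we have $w\ge0$ and $L_{h_n}w\ge0$. A zero of $w$ with only interior neighbors therefore spreads to all of them, and we can follow the direction $e_1$ until a ghost neighbor appears.

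In both cases $\dist(X_n,\Gamma)\le h_n$. Along a further subsequence, $X_n$ converges, $\nabla\varphi(X_n)\to\nu$ and $\varphi(X_n)/h_n\to\psi_0$, where $\varphi$ is the signed distance. Then
\[
\varphi(X_n+h_nY)/h_n\to\psi(Y)=\nu\cdot Y+\psi_0\qquad(Y\in\mathbb Z^d).
\]
By a diagonal argument we may assume that, for each $Y$, the node $X_n+h_nY$ is either eventually interior or eventually exterior. The points $Y$ of the first kind form a set $I$ as in Section~\ref{sec:flat}, and those which are eventually ghost nodes form $\mathcal G$.

By \eqref{eq:slow}, $\Phi_n(X_n+h_nY)/\Phi_n(X_n)\to1$ for $Y\in I\cup\mathcal G$. So we may also assume that
\[
\frac{u_n(X_n+h_nY)}{m_n\Phi_n(X_n)}\to u_Y\qquad(Y\in I\cup\mathcal G).
\]
The limit satisfies \eqref{eq:F1} because $a$ is continuous. For $Y\in\mathcal G$ and $G=X_n+h_nY$, the vector $(B-G)/h_n$ tends to $-\psi(Y)\nu$. Hence the boundary weights tend to those of \eqref{eq:F2}, while the rescaled boundary data are $O(1/m_n)$. Thus $u$ is a flat solution, and $|u|\le M$ on $I$.

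If $M=0$, then $0\in\mathcal G$ and $|u_0|=1$, contradicting Proposition~\ref{prop:flat}(a). If $M>0$, then $0\in I$ has a ghost neighbor and $|u_0|=M$, contradicting Proposition~\ref{prop:flat}(b).
\end{proof}

\subsection{Estimating the Green matrices}

There is $r>0$ such that, for each $B\in\Gamma$, the open ball of radius $r$ centered at $B-r\nu(B)$ is disjoint from $\Omega$. Put $D=r+\operatorname{diam}\Omega+1$.

\begin{lemma}\label{lem:green}
For small $h$ the following statements hold.
\begin{enumerate}
\item[(a)] Let $X_*\in\mathbb R^d$ and $r/2\le r_1\le r$. If $S$ is a set of nodes in $\{r_1<|X-X_*|<D\}$, then
\[
\sum_{Y\in S}K_S(X,Y)\le C\big(|X-X_*|-r_1+h\big)\qquad(X\in S).
\]
\item[(b)] Let $R$ be as in Proposition~\ref{prop:comp}. There is $\Lambda\ge3$, independent of $h$, with this property. If $\Phi\ge0$, $\Phi_Y>0$, and $L_h\Phi=0$ at all nodes within distance $\Lambda h$ of $Y$, then $\Phi_X\le(1+1/R)\Phi_Y$ for $|X-Y|\le Rh$.
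\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\varrho=|X-X_*|$ and $\beta(X)=(r_1-h)^{-\alpha}-\varrho^{-\alpha}$, with $\alpha>d$. Taylor's formula gives, on $S$,
\[
L_h\beta\ge a_-\alpha(\alpha+2-d)\varrho^{-\alpha-2}-d\Lip(a)\,\alpha\varrho^{-\alpha-1}-C_\alpha h .
\]
Fix $\alpha$ large and then take $h$ small, so that $L_h\beta\ge c$. Since $\beta\ge0$ at all neighbors of $S$, also $L_S\beta\ge c$. By \textbf{T1}, $K_S\mathbf 1\le\beta/c$, which gives the claim.

(b) Otherwise there are counterexamples with $\Lambda=n$ and $h\le1/n$. Rescale them to $\mathbb Z^d$, with $Y=0$ and $\Phi_0=1$. By the last inequality of \textbf{T1}, they are bounded on each finite set for large $n$. Since $a$ is Lipschitz, a subsequence converges to a nonnegative function with the mean value property. This function is at least $1+1/R$ at some node, contradicting \textbf{T2}.
\end{proof}

\subsection{Estimating $\|A_h^{-1}\|_p$ for $1\le p\le\infty$}

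\begin{theorem}\label{th:norm}
Assume {\rm(H)}. There are $h_0,\varepsilon_0,c,C>0$, depending only on $\Omega$ and $a$, such that the following holds for $h\le h_0$, for every position of the grid, and for all $\varepsilon_0$-admissible boundary rows, the standard ones included. The matrix $A_h$ is invertible, and for all $p\in[1,\infty]$ and all vectors $f_h,g_h$ the solution of \eqref{eq:system} satisfies
\begin{equation}\label{eq:stab}
\|u_h\|_p\le C\big(\|f_h\|_p+h^{-1/p}\|g_h\|_p\big).
\end{equation}
Moreover
\begin{equation}\label{eq:norm}
c\,h^{-1/p}\le\|A_h^{-1}\|_p\le C\,h^{-1/p}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Boundary data, $p=\infty$.} Proposition~\ref{prop:comp} with constant $\Phi$ gives $\|u\|_\infty\le R\|W_hu\|_\infty$ whenever $L_hu=0$. In particular $A_h$ is invertible.

\emph{Boundary data, $p=1$.} Fix $G\in\Gamma_h$, with boundary point $B$ and normal $\nu$, and let $u$ be the column of $A_h^{-1}$ indexed by $G$. We compare $u$ with a Green function whose pole lies just outside $\Omega$. Put $X_*=B-r\nu$, and let $S$ be the set of all nodes in
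\[
\{r-3\Lambda h<|X-X_*|<D\}.
\]
Choose a node $Z$ with $|Z-(B-2\Lambda h\nu)|<h$.

For small $h$ the set $S$ is connected, so $K_S(\cdot,Z)>0$ on $S$. Active nodes satisfy $r-h\le|X-X_*|\le D-1+h$. Hence every node within distance $\Lambda h$ of an active node lies in $S\setminus\{Z\}$. By Lemma~\ref{lem:green}(b), the function
\[
\Phi=K_S(\cdot,Z)/K_S(G,Z)
\]
satisfies the hypotheses of Proposition~\ref{prop:comp}. Since $\Phi_G=1$, we get $|u|\le R\Phi$.

The equation at $Z$ gives $K_S(Z,Z)\ge h^2/(2da_+)$. The nodes $Z$ and $G$ are joined by a grid path of $O(\Lambda)$ steps which stays within $\sqrt d\,h$ of the segment $[Z,G]$, and hence in $S$. So \textbf{T1} gives $K_S(G,Z)\ge ch^2$. By symmetry and Lemma~\ref{lem:green}(a), $\sum_XK_S(X,Z)\le Ch$. Therefore $\|u\|_1\le C/h$. This proves \eqref{eq:stab} for $f_h=0$ and $p=1,\infty$.

\emph{Interior data.} Let $u^0=K_{\Omega_h}f_h$ and $w=K_{\Omega_h}|f_h|$, both extended by zero, so that $|u^0|\le w$. Apply Lemma~\ref{lem:green}(a) with $S=\Omega_h$, using the exterior ball at a boundary point closest to $X$. This gives
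\[
\sum_YK_{\Omega_h}(X,Y)\le C\big(\dist(X,\Gamma)+h\big).
\]
By symmetry, $\|w\|_p\le C\|f_h\|_p$ for $p=1,\infty$.

Let $\mathcal S_h$ be the strip of interior nodes within distance $3h$ of a ghost node. On $\mathcal S_h$ we have $w\le Ch\|f_h\|_\infty$. Summing the equations $L_hw=|f_h|$ over $\Omega_h$ shows that the values of $w$ at the nodes with a ghost neighbor add up to at most $h^2\|f_h\|_1/a_-$. Each node of $\mathcal S_h$ is joined to such a node by a path in $\Omega_h$ with a bounded number of steps. So \textbf{T1} gives $\sum_{\mathcal S_h}w\le Ch^2\|f_h\|_1$. Consequently
\[
\|W_hu^0\|_p\le Ch\|f_h\|_p\qquad(p=1,\infty).
\]
The difference $u_h-u^0$ has zero interior data and boundary data $g_h-W_hu^0$. Thus \eqref{eq:stab} holds for $p=1,\infty$. The Riesz--Thorin theorem, applied separately to the maps $f_h\mapsto u_h$ and $g_h\mapsto u_h$, gives it for all $p$. The upper bound in \eqref{eq:norm} follows.

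\emph{Lower bound.} The vector $A_h\mathbf 1$ equals $0$ on $\Omega_h$ and $1$ on $\Gamma_h$. Hence $\|A_h^{-1}\|_p\ge(N/|\Gamma_h|)^{1/p}\ge ch^{-1/p}$.
\end{proof}

\begin{corollary}\label{cor:conv}
Assume {\rm(H)}, use the standard rows, and let $h\le h_0$.
\begin{enumerate}
\item[(a)] If $a\in C^3$ and the solution $u$ of \eqref{eq:pde} extends to a function in $C^4(\mathbb R^d)$, then $|u_h-u|\le Ch^2$ at all active nodes.
\item[(b)] If $(d,s)=(2,3)$ and $\Gamma$, $a$ and the extension of $u$ are $C^\infty$, then for all active $X$ and $X+he_i$,
\[
\Big|\frac{u_h(X+he_i)-u_h(X)}h-\partial_iu\big(X+\tfrac h2e_i\big)\Big|\le Ch^2 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By Taylor's formula and Lemma~\ref{lem:standard}, $\|A_h(u-u_h)\|_\infty=O(h^2)$. So (a) follows from \eqref{eq:norm}.

In case (b), $L_hu=f+h^2f_2+O(h^3)$ on $\Omega_h$, with $f_2$ smooth and independent of $h$. Let $u_2$ be the solution of \eqref{eq:pde} with data $f_2$ and $0$, extended smoothly. By Lemma~\ref{lem:standard} with $s=3$, we have $\|A_h(u-h^2u_2-u_h)\|_\infty=O(h^3)$. Hence $u_h=u-h^2u_2+O(h^3)$ uniformly, and taking difference quotients gives (b).
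\end{proof}

\subsection{Spectral analysis in $2\mathbb D$ and in $3\mathbb D$}

The symbol of the problem is
\[
\kappa(X,\theta)=a(X)\sum_{i=1}^d(2-2\cos\theta_i),\qquad (X,\theta)\in\Omega\times[-\pi,\pi]^d .
\]
If $a_+=\max_{\bar\Omega}a$, the closure of its range is $[0,4da_+]$. As observed in \cite{CERSS}, the limiting distribution on a non-rectangular domain can be obtained from the theory of reduced Generalized Locally Toeplitz sequences \cite{GLT,Barbarino}. The next theorem is quantitative, and it locates every eigenvalue. Part (b) uses the classical subdivision into cubes, which goes back to Weyl.

\begin{theorem}\label{th:spec}
Under the assumptions of Theorem~\ref{th:norm}, the following statements hold.
\begin{enumerate}
\item[(a)] Every eigenvalue $\lambda$ of $h^2A_h$ satisfies
\[
|\lambda|\ge ch^2,\qquad \dist\big(\lambda,[0,4da_+]\big)\le Ch^2 .
\]
\item[(b)] For every Lipschitz function $F:\mathbb C\to\mathbb C$,
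\[
\bigg|\frac1N\sum_{j=1}^NF\big(\lambda_j(h^2A_h)\big)-\frac1{(2\pi)^d|\Omega|}\int_\Omega\int_{[-\pi,\pi]^d}F(\kappa)\,d\theta\,dX\bigg|\le C\Lip(F)\,h^{1/2}.
\]
The same estimate holds for the singular values. In the notation of \cite{CERSS}, $\{h^2A_h\}\sim_{\sigma,\lambda}\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
List the interior nodes first and write
\[
A_h=\begin{bmatrix}L&E\\ W_I&W_\Gamma\end{bmatrix},\qquad L=L_{\Omega_h}.
\]
The matrices $h^2E$, $W_I$, $W_\Gamma$ have bounded entries and a bounded number of nonzero entries in each row and column. So their spectral norms are bounded.

(a) Let $\mu=\lambda/h^2$, with eigenvector $(u_I,u_\Gamma)$. By Theorem~\ref{th:norm}, $|\mu|\ge1/\|A_h^{-1}\|_\infty\ge c$. For the second inequality we may assume that $|\mu|$ exceeds a large constant, since $0$ belongs to the interval. Then $u_\Gamma=(\mu-W_\Gamma)^{-1}W_Iu_I$, and we can normalize $\|u_I\|_2=1$.

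Let $\tilde u$ be $u_I$ extended by zero, and put
\[
\mathcal E=u_I^*Lu_I=\frac1{h^2}\sum_{\text{edges }XY}a\Big(\frac{X+Y}2\Big)|\tilde u_X-\tilde u_Y|^2\in[0,4da_+h^{-2}].
\]
Each node of the strip $\mathcal S_h$ is joined to a ghost node, where $\tilde u=0$, by a path with a bounded number of steps. Each edge belongs to a bounded number of these paths. Hence $\sum_{\mathcal S_h}|\tilde u_X|^2\le Ch^2\mathcal E$.

The vectors $W_Iu_I$ and $E^{\rm T}u_I$ involve only values on $\mathcal S_h$. Therefore
\[
\|u_\Gamma\|_2\le\frac{Ch\sqrt{\mathcal E}}{|\mu|},\qquad \|E^{\rm T}u_I\|_2\le\frac{C\sqrt{\mathcal E}}h .
\]
The first block row now gives $|\mu-\mathcal E|=|u_I^*Eu_\Gamma|\le C_1\mathcal E/|\mu|$. For $|\mu|\ge2C_1$ this implies $\mathcal E\le2|\mu|$, and then $|\mu-\mathcal E|\le2C_1$. This proves (a).

(b) We may assume $F(0)=0$. Let $H=\operatorname{diag}(h^2L,0)$. The matrix $h^2A_h-H$ has $O(hN)$ nonzero entries, all bounded. By \textbf{T3}, the Cauchy--Schwarz inequality and \textbf{T4},
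\[
\frac1N\sum_j|\lambda_j(h^2A_h)-\lambda_j(H)|\le Ch^{1/2},\qquad
\frac1N\sum_j|\sigma_j(h^2A_h)-\sigma_j(H)|\le Ch .
\]
Since $H$ is positive semidefinite, it remains to prove the estimate for its eigenvalues.

Let $m=\lceil h^{-1/2}\rceil$, and tile $\mathbb R^d$ by cubes of side $mh$, each containing $m^d$ nodes. Let $T$ be the block diagonal matrix which has the block $a(X_{\mathcal Q})T_{\mathbf m}(f_d)$ for each cube $\mathcal Q\subset\Omega$, with center $X_{\mathcal Q}$, and is zero on the remaining $O(mhN)$ nodes. Inside the blocks the entries of $H-T$ are $O(mh)$, and only $O(N/m)$ nonzero entries couple different blocks. Both matrices have a bounded number of nonzero entries per row, so
\[
\|H-T\|_{\rm tr}\le CN(mh+1/m)\le CNh^{1/2}.
\]
As $T$ is positive semidefinite, \textbf{T4} allows us to replace $H$ by $T$.

By \textbf{T5}, the mean of $F$ over the eigenvalues of the block of $\mathcal Q$ is a Riemann sum. It differs from the mean of $F(\kappa)$ over $\mathcal Q\times[0,\pi]^d$ by at most $C\Lip(F)(mh+1/m)$. The cubes cover $\Omega$ up to a set of measure $O(mh)$, we have $Nh^d=|\Omega|+O(h)$, and $\kappa$ is even in each $\theta_i$. Summing over the cubes proves (b).
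\end{proof}

\subsection{Norm and spectral results: comments}

\begin{itemize}
\item By \eqref{eq:norm} with $p=2$, the smallest singular value of $A_h$ has exact order $h^{1/2}$. The eigenvalues nevertheless stay away from zero, as was observed numerically in $1\mathbb D$ in \cite{CERSS}.

\item No lower bound on the diagonal weight $\prod_i\ell_0(\vartheta_i)$ was used. Under (H), the stencil enlargement described in \cite[Section 3.3]{ACZ} for $\vartheta_i$ close to one is not needed for the bounds on $A_h^{-1}$.

\item The rectangle of \cite{CERSS}, with three fitted sides, is not of class $C^2$, but both theorems hold for its matrix too. Regard the nodes on the fitted sides as ghost nodes with rows $u_G=g(G)$. The limits in Proposition~\ref{prop:comp} are then half-planes or quadrants. Their ghost equations are $u_G=0$ or $(1-\vartheta)u_G+\vartheta u_P=0$, with $\vartheta\in[0,1]$, and each interior node $P$ has at most one neighbor of the second kind. Statement (a) of Proposition~\ref{prop:flat} follows from \eqref{eq:F1}. Statement (b) holds because $u_P>0$ forces $u_G\le0$. The remaining upper bounds use only exterior balls and the volume of boundary strips, and zero data on the fitted sides give the matrix of \cite{CERSS}. For the lower bound in \eqref{eq:norm}, replace $\mathbf 1$ by $\sin(\pi X_1)\sinh(\alpha(1-X_2))$, where $\cosh(\alpha h)=2-\cos(\pi h)$. The proof of Theorem~\ref{th:spec} is unchanged.
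\end{itemize}

\section{Conclusions}\label{sec:final}

For Dirichlet problems on $C^2$ domains, and for the three stencils in (H), the inverse of the Coco--Russo matrix has the same growth $h^{-1/p}$ as in $1\mathbb D$. The method therefore converges with second order for smooth solutions. The scaled matrices have no spectral outliers and follow their symbol with an explicit rate.

Several questions remain open. The constants $h_0$, $\varepsilon_0$ and $C$ in Theorem~\ref{th:norm} come from a compactness argument and are not explicit, and we do not claim that the rate $h^{1/2}$ in Theorem~\ref{th:spec} is optimal. Neumann and mixed conditions, general corners and the fourth-order schemes of \cite{CR24} are not covered. Neither is triquadratic interpolation in $3\mathbb D$, for which the missing step towards stability is the half-space statement of Proposition~\ref{prop:flat}(b).

\begin{thebibliography}{99}

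\bibitem{ABRZ} C.~Astuto, D.~Boffi, G.~Russo, and U.~Zerbinati. A nodal ghost method based on variational formulation and regular square grid for elliptic problems on arbitrary domains in two space dimensions. arXiv:2402.04048, 2024.

\bibitem{ACZ} C.~Astuto, A.~Coco, and U.~Zerbinati. A comparison of the Coco--Russo scheme and ghost-FEM for elliptic equations in arbitrary domains. arXiv:2405.16582, 2024.

\bibitem{Barbarino} G.~Barbarino. A systematic approach to reduced GLT. \emph{BIT}, 62:681--743, 2022.

\bibitem{BH} J.~H. Bramble and B.~E. Hubbard. On the formulation of finite difference analogues of the Dirichlet problem for Poisson's equation. \emph{Numer. Math.}, 4:313--327, 1962.

\bibitem{CCCP} A.~Coco, A.~Coclite, S.~Clain, and R.~M. Pereira. Efficient and well-conditioned ghost-point discretization of boundary operators on unfitted domains. arXiv:2604.15539, 2026.

\bibitem{CERSS} A.~Coco, S.-E. Ekstr\"om, G.~Russo, S.~Serra-Capizzano, and S.~C. Stissi. Spectral and norm estimates for matrix sequences arising from a finite difference approximation of elliptic operators. arXiv:2108.09086, 2021. Journal version: \emph{Linear Algebra Appl.}, 667:10--43, 2023.

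\bibitem{CR13} A.~Coco and G.~Russo. Finite-difference ghost-point multigrid methods on Cartesian grids for elliptic problems in arbitrary domains. \emph{J. Comput. Phys.}, 241:464--501, 2013.

\bibitem{CR24} A.~Coco and G.~Russo. High order finite-difference ghost-point methods for elliptic problems in domains with curved boundaries. arXiv:2405.13986, 2024.

\bibitem{Gibou} F.~Gibou, R.~P. Fedkiw, L.-T. Cheng, and M.~Kang. A second-order-accurate symmetric discretization of the Poisson equation on irregular domains. \emph{J. Comput. Phys.}, 176:205--227, 2002.

\bibitem{GS} B.~Gidas and J.~Spruck. A priori bounds for positive solutions of nonlinear elliptic equations. \emph{Comm. Partial Differential Equations}, 6:883--901, 1981.

\bibitem{HS} B.~Han and J.~Sim. Convergent sixth-order compact finite difference method for variable-coefficient elliptic PDEs in curved domains. arXiv:2501.10358, 2025.

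\bibitem{Kahan} W.~Kahan. Spectra of nearly Hermitian matrices. \emph{Proc. Amer. Math. Soc.}, 48:11--17, 1975.

\bibitem{Lawler} G.~F. Lawler. \emph{Intersections of Random Walks}. Birkh\"auser, Boston, 1991.

\bibitem{Mirsky} L.~Mirsky. Symmetric gauge functions and unitarily invariant norms. \emph{Quart. J. Math.}, 11:50--59, 1960.

\bibitem{RJAR} N.~R. Rapaka, P.~Jagad, Y.~Addad, and M.~K. Riahi. Stable, compact, and direct ghost-cell reconstruction: a non-iterative approach for embedded-boundary methods. arXiv:2609.10165, 2026.

\bibitem{GLT} S.~Serra-Capizzano. Generalized locally Toeplitz sequences: spectral analysis and applications to discretized partial differential equations. \emph{Linear Algebra Appl.}, 366:371--402, 2003.

\bibitem{SW} G.~H. Shortley and R.~Weller. The numerical solution of Laplace's equation. \emph{J. Appl. Phys.}, 9:334--348, 1938.

\end{thebibliography}
\end{document}
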